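\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Comp}{\textsc{Comp}}
\newcommand{\w}[1]{{\mathcode`\+="002B \mathcode`\-="0200 #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\begin{document}

\title{Hardness reductions for sign mappings by hand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bergold, Scheucher and Schr\"oder showed that completing a partial sign mapping of rank~3 is NP-complete for 41 families of forbidden patterns, using gadgets that a SAT solver found family by family. We prove their theorem without a computer. Two clause gadgets and three variable gadgets serve all families, and no propagator gadgets are needed. The proof settles all 144 settings of rank~3 in which no forbidden pattern has two consecutive plus signs: 44 are NP-complete and 100 are in~P. Under the same restriction, a separate argument classifies the families of patterns of length $r+1$ in every rank $r\ge5$ and gives at least 2331 hard settings in rank~4. Finally, forbidding the alternating patterns gives an NP-complete problem in every rank $r\ge3$.
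\end{abstract}

\section{Introduction}

Many combinatorial structures are described by giving a sign to every $r$-subset of an ordered set and forbidding a few local patterns. Permutations, cyclic orders and Knuth's interior triple systems~\cite{Knuth}, also called generalized signotopes, all have this form. The completion problem asks whether a partial choice of signs extends to a full structure.

Bergold, Scheucher and Schr\"oder~\cite{BSS} studied this problem systematically. Their main result \cite[Theorem~3.1]{BSS} is NP-completeness for 41 families of rank~3. For generalized signotopes they write out a reduction from 3SAT with clause and propagator gadgets. For the other 40 families the gadgets are computer-generated and supplied as data, together with a verification program. They also find 2328 hard families in rank~4 by computer, and they treat the two alternating patterns in even rank $r\ge4$ by hand.

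\subparagraph{Results}
We show that the 41 families are hard for a common reason: some pattern with two plus signs is forbidden, but becomes allowed when either plus is changed to a minus. Among the families of rank~3 without consecutive plus signs, all those with this property are NP-complete and all others are in~P (Theorem~\ref{thm:three}). This adds three hard families to the list.

Two things keep the proof short. First, each gadget relies only on a few patterns being forbidden and a few being allowed, so it serves many families at once. Second, a clause gadget is placed directly on the elements of its variables, so no value has to be transported.

The results in higher rank are not needed for rank~3. Among the families without consecutive plus signs, we classify all those of rank $r\ge5$ and find at least 2331 hard ones in rank~4 (Theorem~\ref{thm:high}). For alternating patterns we remove the parity condition on the rank (Theorem~\ref{thm:alt}).

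Section~\ref{sec:prelim} contains the terminology and two examples, which later provide the completions. The theorems are stated in Section~\ref{sec:hard}. Sections~\ref{sec:A} and~\ref{sec:B} deal with rank~3, and Section~\ref{sec:high} with higher ranks.

\subparagraph{Related work}
The closest work is~\cite{BSS}. From its combination lemma we take the idea of making every tuple outside the gadgets positive. We use none of its lemmas, and our gadgets need not meet in consecutive elements, as they must there. The boundary between easy and hard families is that of the dual Horn case in Schaefer's theorem~\cite{Schaefer}, and Lemmas~\ref{lem:easy} and~\ref{lem:critical} are standard arguments from that area. Dichotomies for related problems on graphs are known for orientations without forbidden tournaments~\cite{BG} and for edge colorings without forbidden colored cliques~\cite{BFHP}. The only outside result we rely on is the NP-hardness of 3SAT with three distinct variables per clause.

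\section{Preliminaries}\label{sec:prelim}

A \emph{sign mapping of rank $r$} on a finite linearly ordered set assigns $+$ or $-$ to each $r$-subset, which is then called positive or negative. The \emph{word} of an $(r+1)$-subset lists the signs of its $r$-subsets in lexicographic order. In rank~3, the word of $a<b<c<d$ under $\sigma$ is
\[
\sigma(abc)\,\sigma(abd)\,\sigma(acd)\,\sigma(bcd).
\]
A \emph{family} $\F$ of rank $r$ is a set of words of length $r+1$. These words are \emph{forbidden} and all others are \emph{allowed}. A sign mapping \emph{avoids} $\F$ if all its words are allowed. For fixed $\F$, the problem $\F$-\Comp{} asks whether a given partial sign mapping has a \emph{completion}, that is, an extension to a sign mapping that avoids $\F$. This problem lies in NP.

We call $\F$ \emph{sparse} if none of its words contains two consecutive plus signs. Reversing the order of the elements reverses every word, so $\F$ and its reversal have the same complexity. Two families are \emph{isomorphic} if they differ by reversal, by exchanging the two signs, or by both.

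We identify a word with the set of positions of its plus signs, and call $\F$ \emph{closed} if the union of any two allowed words is allowed.

\begin{lemma}\label{lem:easy}
If $\F$ is closed, then $\F$-\Comp{} is in P.
\end{lemma}

\begin{proof}
For each $(r+1)$-set consider the allowed words that agree with the current signs. If there is none, reject. If an unset $r$-subset is negative in all of them, make it negative. Repeat until nothing changes. Now each unset $r$-subset of an $(r+1)$-set is positive in one of these words, and their union is allowed. So making all unset $r$-sets positive gives a completion.
\end{proof}

The \emph{ends} of a triple are its smallest and its largest element.

\begin{lemma}\label{lem:ends}
In rank~3, if the word of a 4-set does not contain $\w{++}$, then the 4-set contains two distinct negative triples $S,S'$ such that $S'$ contains both ends of $S$.
\end{lemma}

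\begin{proof}
Let the set be $a<b<c<d$. If $abd$ is positive, take $(S,S')=(abc,acd)$. If $acd$ is positive, take $(bcd,abd)$. Otherwise take $(abd,acd)$.
\end{proof}

\subsection{Examples of sign mappings}\label{sec:examples}

Both examples have rank~3.

\subparagraph{Cut mappings}
Let $K\subseteq M$ and let $y$ be larger than all elements of $M$. The \emph{cut mapping} of $K$ on $M\cup\{y\}$ has the following negative triples, where $a<b<c$ lie in $M$:
\begin{itemize}
\item $aby$, if no element of $K$ lies strictly between $a$ and $b$;
\item $abc$, if $b\in K$ and no other element of $K$ lies strictly between $a$ and $c$.
\end{itemize}
\emph{Every word of a cut mapping contains $\w{++}$ or equals $\w{+---}$ or $\w{--+-}$.}

Indeed, let $a<b<c<d$ lie in $M$. If $abd$ is negative, then $c\notin K$ and the word ends in $\w{++}$. If $acd$ is negative, then $b\notin K$ and the word starts with $\w{++}$. Otherwise it has $\w{++}$ in the middle. Now consider $a<b<c<y$. If $aby$ and $bcy$ are both negative, the word is $\w{--+-}$ for $b\in K$ and $\w{+---}$ for $b\notin K$. If one of them is positive, then so are $abc$ and $acy$, and the word has at most one minus.

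\subparagraph{Valley mappings}
Give the elements distinct heights. In the \emph{valley mapping}, a triple is negative exactly if its middle element is the lowest of the three.
\emph{Every word of a valley mapping contains $\w{++}$ or equals $\w{+---}$ or $\w{---+}$.}

Indeed, if the lowest of $a<b<c<d$ is $a$, $b$, $c$ or $d$, then the word has the form $\w{+++?}$, $\w{--?+}$, $\w{+?--}$ or $\w{?+++}$, respectively.

\section{Hard structures}\label{sec:hard}

We distinguish three types of families of rank~3. A family may have several types, or none.
\begin{center}
\begin{tabular}{c|c|c}
type & forbids & allows\\\hline
A & $\w{+-+-}$ & $\w{+---}$ and $\w{--+-}$\\
A$'$ & $\w{-+-+}$ & $\w{-+--}$ and $\w{---+}$\\
B & $\w{+--+}$ & $\w{+---}$ and $\w{---+}$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:three}
Let $\F$ be a sparse family of rank~3. If $\F$ has type A, A$'$ or B, then $\F$-\Comp{} is NP-complete. Otherwise it is in P.
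\end{theorem}

This contains \cite[Theorem~3.1]{BSS}. The 41 families in Listing~1 of that paper are sparse. In the order printed there, numbers 6, 7, 10, 19, 20, 24, 27, 33, 36, 38, 41 have type~B, numbers 13, 21, 29, 30, 34, 35, 40 have type~A$'$, and the other 23 have type~A. The last group includes generalized signotopes, $\F=\{\w{+-+-},\w{-+-+}\}$.

By inclusion--exclusion, $3\cdot32-(4+8+8)+2=78$ of the 256 sparse families have a type, and 10 of these equal their reversal. So 44 of the 144 isomorphism classes have a type. The three that are missing from~\cite{BSS} are
\[
\{\w{+-+-}\},\qquad \{\w{+--+}\},\qquad \{\w{+-+-},\w{-+-+},\w{-+--},\w{---+},\w{----}\}.
\]

The second half of the theorem is immediate. A forbidden word has at most two plus signs, so it can be the union of two allowed words only as in the table. Hence a sparse family without a type is closed, and Lemma~\ref{lem:easy} applies. Since A$'$ is the reversal of A, it remains to prove hardness for types A and~B.

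\begin{theorem}\label{thm:high}
For a sparse family $\F$ of rank $r\ge5$, $\F$-\Comp{} is in P if $\F$ is closed, and NP-complete otherwise. In rank~4, $\F$-\Comp{} is NP-complete for at least 2331 pairwise non-isomorphic sparse families.
\end{theorem}

The 2328 families of \cite[Theorem~3.2]{BSS} are sparse as well. We recover the number in that statement, but we do not claim that our families include all of theirs.

\begin{theorem}\label{thm:alt}
Let $r\ge3$ and let $\F$ consist of one or both alternating words of length $r+1$. Then $\F$-\Comp{} is NP-complete.
\end{theorem}

\section{Proof of Theorem~\ref{thm:three} for type A}\label{sec:A}

We reduce from satisfiability of \emph{linear} formulas (cf.~\cite{PSZ}): each clause has two or three literals on distinct variables, and two clauses share at most one variable. A 3SAT formula is made linear in the usual way~\cite{Tovey}. Replace each variable by copies $v_1,\dots,v_n$ with $n\ge3$, use a different copy for each occurrence, and add the implications $v_1\to v_2,\dots,v_n\to v_1$.

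Each variable $v$ gets a \emph{block} of consecutive elements, and the blocks are disjoint. A block contains two \emph{literal triples}, $P$ for $v$ and $N$ for $\neg v$. \emph{A negative literal triple stands for a true literal.}

For a clause $C$, let $T_1,\dots,T_k$ be the triples of its literals from left to right. Write $T_t=a_tb_tc_t$ and
\[
M=T_1\cup\dots\cup T_k=\{m_1<\dots<m_{3k}\}.
\]
The gadget of $C$ lives on a \emph{clause set} $I_C$, which consists of $M$ and of private elements outside all blocks. It leaves $T_1,\dots,T_k$ unset.

\subsection{Clause gadget}

Let $I_C=M\cup\{y\}$, with a private element $y$ to the right of all blocks. Make all triples $m_sm_{s+1}y$ negative. Make $m_1m_{3k}y$ positive, as well as every triple in $M$ whose middle element is none of $b_1,\dots,b_k$.

\begin{claim}\label{cl:clause}
A choice of signs for $T_1,\dots,T_k$ extends to a completion of the clause gadget if and only if some $T_t$ is negative.
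\end{claim}

\begin{proof}
If $K=\{b_t: T_t\text{ is negative}\}$ is nonempty, the cut mapping of $K$ is such a completion.

Suppose that all $T_t$ are positive in some completion. Call $p<q$ \emph{linked} if $pqy$ is negative. Since $\w{+-+-}$ is forbidden, if $p,q$ and $q,s$ are linked and $pqs$ is positive, then $p,s$ are linked. Thus $a_t,c_t$ are linked for each $t$. So any two neighbors in the sequence $a_1,c_1,\dots,a_k,c_k$ are linked, and all triples from this sequence are positive. By induction $a_1$ is linked to every later member. But $a_1c_ky=m_1m_{3k}y$ is positive, a contradiction.
\end{proof}

\subsection{Variable gadget}

We specify a variable gadget by two sign mappings $\sigma_P$ and $\sigma_N$ on the block, its \emph{states}. Of the two literal triples, only $P$ is negative in $\sigma_P$ and only $N$ in $\sigma_N$. The gadget prescribes the signs on which the two states agree.

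Here the block is $\{1,\dots,6\}$, with $P=245$ and $N=356$. The negative triples are
\[
\sigma_P:\ 123,\ 126,\ 236,\ 245;\qquad\quad
\sigma_N:\ 123,\ 126,\ 236,\ 125,\ 256,\ 356.
\]

\begin{claim}\label{cl:var}
\leavevmode
\begin{enumerate}
\item[(a)] Both states avoid $\F$.
\item[(b)] In no completion of the gadget are $P$ and $N$ both negative.
\item[(c)] In either state, if both ends of a negative triple $S$ lie in a literal triple $T$, then $S=T$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) The only pairs that are the ends of one negative triple and lie in another are $26$ and $36$. By Lemma~\ref{lem:ends} we need only look at $1236$ in both states, and at $1256$ and $2356$ in $\sigma_N$. Their words are $\w{--+-}$, $\w{--+-}$ and $\w{+---}$.

(b) Let $245$ and $356$ be negative. The word of $2356$ is $\w{+-?-}$, so $256$ is negative. Then the word of $1256$ is $\w{?-+-}$, so $125$ is negative. Now $1245$ has the forbidden word $\w{+-+-}$.

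(c) No literal triple contains $1$. The negative triples without $1$, other than $P$ and $N$, have ends $26$, which lie in neither $P$ nor $N$. Finally, $N$ does not contain both ends of $P$, and vice versa.
\end{proof}

\subsection{Combination of gadgets}\label{sec:comb}

Call the blocks and the clause sets \emph{pieces}. As the formula $\phi$ is linear, the intersection of two pieces lies within one block, and a triple common to two pieces is a literal triple. These triples are unset, so the gadgets together form a partial sign mapping $\sigma_\phi$. It can be computed in polynomial time.

\begin{claim}\label{cl:comb}
$\sigma_\phi$ has a completion if and only if $\phi$ is satisfiable.
\end{claim}

\begin{proof}
Given a completion, set a variable to true exactly if its triple $P$ is negative. Every clause has a negative literal triple by Claim~\ref{cl:clause}, and this literal is true by Claim~\ref{cl:var}(b).

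Given a satisfying assignment, put the blocks of true variables into state $\sigma_P$ and the others into state $\sigma_N$. Complete each clause gadget by Claim~\ref{cl:clause}, and make all triples that lie in no piece positive.

Suppose that a 4-set $Q$ has a forbidden word. Then $Q$ lies in no piece. Take $S,S'$ from Lemma~\ref{lem:ends}. Being negative, they lie in pieces, and these pieces differ because $S\cup S'=Q$. The ends of $S$ lie in both pieces and hence in one block $E$. Since $E$ consists of consecutive elements, $S\subseteq E$. Thus $S'$ meets $E$ without lying in it, so $S'$ lies in a clause set $I_C$. The literal triple $T=I_C\cap E$ contains both ends of $S$, and $S\ne T$ because $Q\not\subseteq I_C$. This contradicts Claim~\ref{cl:var}(c).
\end{proof}

\section{Proof of Theorem~\ref{thm:three} for type B}\label{sec:B}

We keep the reduction of Section~\ref{sec:A} and exchange the gadgets.

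\subsection{Clause gadget}

Let $I_C=\{x\}\cup M\cup\{y\}$, with private elements $x$ to the left and $y$ to the right of all blocks. Make $xmy$ negative for all $m\in M$. Make every triple of consecutive members of $I_C$ positive, except for $T_1,\dots,T_k$.

\begin{proof}[Proof of Claim~\ref{cl:clause} for this gadget]
Suppose that $K=\{b_t:T_t\text{ is negative}\}$ is nonempty. Give $m_s$ the height $\min\{|s-s'|:m_{s'}\in K\}$, break ties arbitrarily, and make $x$ and $y$ highest. An element of $M$ is lower than both its neighbors in $I_C$ exactly if it lies in $K$. So the valley mapping is a completion with the chosen signs.

Suppose that all $T_t$ are positive in some completion. Then $I_C$ contains a sequence $x=v_0<\dots<v_n=y$ with $n\ge2$ in which all triples of consecutive members are positive. Take a shortest one. We have $n\ge3$, as all triples $xmy$ are negative. Since $\w{+--+}$ is forbidden, for each $1\le t\le n-2$ at least one of
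\[
\alpha_t=v_{t-1}v_tv_{t+2},\qquad \beta_t=v_{t-1}v_{t+1}v_{t+2}
\]
is positive. Let $t$ be the first index with $\beta_t$ positive, or $t=n-1$ if there is none. Delete $v_t$. The only new consecutive triples are $\alpha_{t-1}$, if $t\ge2$, and $\beta_t$, if $t\le n-2$. They are positive by the choice of $t$. So the sequence was not shortest.
\end{proof}

\subsection{Variable gadgets}

\subparagraph{An alternating word is forbidden}
Type~B is invariant under reversal, so we may assume $\w{+-+-}\in\F$. Take the block $\{1,\dots,6\}$ with $P=236$, $N=456$ and the negative triples
\[
\sigma_P:\ 124,\,126,\,146,\,134,\,136,\,234,\,236;\qquad
\sigma_N:\ 124,\,126,\,146,\,125,\,156,\,456.
\]

\begin{proof}[Proof of Claim~\ref{cl:var} for this gadget]
(a) Without the element $5$, the state $\sigma_P$ is the valley mapping with the height order $3,2,4,1,6$, lowest first. Without the element $3$, the state $\sigma_N$ is the valley mapping with the order $2,5,4,1,6$. The omitted element lies in no negative triple, so a 4-set containing it has at most one minus.

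(b) Let $236$ and $456$ be negative. The words of $1236$ and $1456$ are $\w{+-?-}$, so $136$ and $156$ are negative. Now $1356$ has the forbidden word $\w{+--+}$.

(c) The negative triples without $1$ are $234$, $P$ and $N$. The ends $24$ lie in no literal triple, $26$ only in $P$, and $46$ only in $N$.
\end{proof}

Claim~\ref{cl:comb} follows as before.

\subparagraph{Both alternating words are allowed}
Take the block $\{1,2,3,4\}$ with $P=124$, $N=134$ and the states $\w{+-++}$ and $\w{++-+}$. Parts (a) and (b) of Claim~\ref{cl:var} are clear.

Part (c) fails, but it was used only in the last sentence of the proof of Claim~\ref{cl:comb}, which we replace as follows. Since $S\ne T$, the middle element $m$ of $S$ is not in $I_C$. The fourth element $u$ of $Q$ lies in $I_C\setminus E$. By linearity, $I_C$ is the only piece that contains $u$ and meets $E$. So the two triples of $Q$ that contain $m$ and $u$ lie in no piece and are positive. As $u$ lies to the left or to the right of $E$, the word of $Q$ is $\w{+-+-}$ or $\w{-+-+}$. Both are allowed, a contradiction.

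This completes the proof of Theorem~\ref{thm:three}.

\section{Proof of Theorems~\ref{thm:high} and~\ref{thm:alt}}\label{sec:high}

\subsection{Raising the rank}

\begin{lemma}\label{lem:lift}
Let $s$ be a sign and let $\F$ be a family of rank $r$ that allows the constant word $s\cdots s$. Let $\F_s$ be the family of rank $r-1$ obtained from the words of $\F$ that start with $s$ by deleting this first letter. Then $\F_s$-\Comp{} reduces to $\F$-\Comp.
\end{lemma}

\begin{proof}
Add a largest element $\infty$. Give $X\cup\{\infty\}$ the sign of $X$ whenever the latter is set, and give all $r$-sets without $\infty$ the sign $s$. An $(r+1)$-set without $\infty$ has the constant word. The word of $Z\cup\{\infty\}$ is $s$ followed by the word of $Z$ in rank $r-1$. So the completions of the two instances correspond.
\end{proof}

Theorem~\ref{thm:alt} follows by induction on $r$. For $r=3$ the family has type A or A$'$. For $r>3$ let $s$ be the first letter of a word in $\F$; then $\F_s$ consists of one alternating word.

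\subsection{Critical pairs}

From now on we number the letters of a word by $0,\dots,r$ \emph{from the right}. Thus letter $t$ in the word of $Z=\{z_0<\dots<z_r\}$ is the sign of $Z\setminus\{z_t\}$.

A pair of positions $\{i,j\}$ is \emph{critical} if there are allowed words $U,W$ with $i\in U\setminus W$ and $j\in W\setminus U$ such that every word $Y$ with
\begin{equation}\label{eq:crit}
(U\cap W)\cup\{i,j\}\subseteq Y\subseteq U\cup W
\end{equation}
is forbidden.

\begin{lemma}\label{lem:critical}
A family that is not closed has a critical pair.
\end{lemma}

\begin{proof}
Choose allowed words $U,W$ with forbidden union and smallest symmetric difference. Neither contains the other, so we can pick $i\in U\setminus W$ and $j\in W\setminus U$. Suppose that an allowed word $Y$ satisfies~\eqref{eq:crit}. Then $U$ and $Y$ agree wherever $U$ and $W$ do, and also at $i$. By minimality $U\cup Y$ is allowed. The same argument for $U\cup Y$, $W$ and $j$ shows that $U\cup Y\cup W=U\cup W$ is allowed, a contradiction.
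\end{proof}

\begin{lemma}\label{lem:high}
Let $\F$ be a sparse family of rank $r\ge4$ with a critical pair $\{i,j\}$. If $r=4$, assume in addition that $\w{+-+-+}$ is allowed or that $\{i,j\}=\{0,4\}$. Then $\F$-\Comp{} is NP-hard.
\end{lemma}

\begin{proof}
Let $i<j$ and let $U,W$ be as above. The forbidden word $U\cup W$ contains no neighbor of $i$ or $j$. In particular $j\ge i+2$. After a reversal we may assume $(i,j)\ne(0,2)$. Then $i$ has a neighbor $\ell$ with $0\le\ell\le j-2$. Note that $U\cup\{j\}$ and $W\cup\{i\}$ are forbidden.

We reduce from 3SAT. As in Karp's reduction to the clique problem~\cite{Karp}, we ask for one literal from each clause such that no two are complementary.

\emph{Construction.} Start with a set $\Phi$ of $r-2$ elements. Each clause gets a path on four new consecutive elements $p_0<p_1<p_2<p_3$, whose three edges stand for its literals. We call them \emph{literal edges}. All path elements come after exactly $j-2$ elements of~$\Phi$. To the left of all path elements we insert the following \emph{apices}, each of which owns some edges.
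\begin{itemize}
\item One apex $x$ comes after exactly $\ell$ elements of $\Phi$. It owns all literal edges.
\item For any two literal edges $pq$ and $p'q'$ with complementary literals, where $p<q<p'<q'$, a new apex $o$ comes after exactly $i$ elements of $\Phi$. It owns $pq$, $qp'$ and $p'q'$.
\end{itemize}
A \emph{cell} is a set $\Phi\cup\{g,u,v\}$, where the apex $g$ owns the edge $uv$ with $u<v$. Write $[ab]$ for the sign of $\Phi\cup\{a,b\}$. In the word of the cell, letter $j$ is $[gu]$ and letter $j-1$ is $[gv]$. The sign $[uv]$ is letter $\ell$ if $g=x$, and letter $i$ otherwise. The remaining $r$-subsets belong to no other cell.

Prescribe $[xp_0]=+$ and $[xp_3]=-$ for each clause, and prescribe letters in the cells as follows. The last column holds in every completion, by~\eqref{eq:crit}.
\begin{center}
\begin{tabular}{l|l|l}
apex, edge & prescribed letters & consequence\\\hline
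$x,\ uv$ & as in $U$, except at $\ell,j-1,j$ & $[xu]=+$ implies $[xv]=+$ or $[uv]=+$\\
$o,\ pq$ & as in $W$, except at $i,j-1$ & $[pq]=+$ implies $[oq]=+$\\
$o,\ qp'$ & as in $U$, except at $j-1,j$ & $[oq]=+$ implies $[op']=+$\\
$o,\ p'q'$ & those common to $U$ and $W$ & $[op']=+$ implies $[p'q']=-$
\end{tabular}
\end{center}
The only sign that can be prescribed more than once is $[qp']$, and it is always $+$.

\emph{From a completion to an assignment.} By the first row, every clause has a literal edge with $[uv]=+$. By the other rows, no two such edges are complementary. So the formula is satisfiable.

\emph{From an assignment to a completion.} Select one true literal in each clause, and set $[uv]=+$ for a literal edge exactly if it is selected. If $p_{t-1}p_t$ is selected, set $[xp_s]=+$ exactly for $s<t$. A cell of $x$ then has plus signs at $j-1,j$, or plus signs at $\ell,i$, or the word $U$.

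Consider an apex $o$. If $p'q'$ is selected, then $pq$ is not. We set $[oq]=[op']=-$ and give the three cells the words $W,U,U$. Otherwise we set $[oq]=[op']=+$. Then the first two cells have plus signs at $j-1,j$, and we give the third the word $W$. So all cells have allowed words. Make all $r$-sets outside the cells positive. Note that a negative $r$-set without an apex consists of $\Phi$ and a literal edge.

We claim that an $(r+1)$-set $Z$ with at least three negative $r$-subsets is a cell. Any two elements of $Z$ lie in one of these subsets, so $Z$ contains at most one apex. It does contain an apex $g$, as otherwise three literal edges would form a triangle. Two of the negative subsets contain $g$ and cover $Z$, so every path element of $Z$ lies on an edge of $g$. Any two path elements of $Z$ lie in a negative subset, so they form an edge of $g$ or a literal edge. A literal edge between two such elements is also an edge of $g$. As the edges of $g$ contain no triangle, $Z$ has at most two path elements. By its size, $Z$ is a cell.

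Hence the word of any other $(r+1)$-set has at most two minus signs. It contains $\w{++}$, unless $r=4$ and it is $\w{+-+-+}$. It remains to exclude this word when $r=4$ and $(i,j)=(0,4)$. Here $\ell=1$, and with $\Phi=\{f_1,f_2\}$ the order is
\[
\text{apices } o\ <\ f_1\ <\ x\ <\ f_2\ <\ \text{path elements}.
\]
Let $Z=\{a<b<c<d<e\}$ have the word $\w{+-+-+}$. Then $abce$ and $acde$ are negative, so each lies in a cell. As $acde$ has at most two path elements, $c$ is not one of them. So $a,b,c$ are $f_1$, $f_2$ and an apex. In particular $c=f_2$, and $d,e$ are path elements. If the apex is $a$, then it owns $de$, because $acde$ lies in a cell. Otherwise $b=x$, and $de$ is a literal edge because $acde=\Phi\cup\{d,e\}$ is negative. In both cases $Z$ is a cell.
\end{proof}

Lemmas~\ref{lem:easy}, \ref{lem:critical} and~\ref{lem:high} prove Theorem~\ref{thm:high} for $r\ge5$.

\subsection{Counting in rank 4}

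There are 13 words of length~5 without $\w{++}$. We exhibit three disjoint groups of hard sparse families.
\begin{enumerate}
\item \emph{$\w{+-+-+}$ is allowed and $\F$ is not closed.} Lemmas~\ref{lem:critical} and~\ref{lem:high} apply. To count, let $D$ be the set of positions $t$ for which the word $\{t\}$ is allowed. A sparse family that allows $\w{+-+-+}$ is closed exactly if all pairs of non-consecutive positions in $D$ are allowed. There are $10,9,6,3,3,1$ sets $D$ that contain $0,1,2,3,4,6$ of the six such pairs, respectively. The all-minus word plays no role. So this group has
\[
2^{12}-2\,(10\cdot64+9\cdot32+6\cdot16+3\cdot8+3\cdot4+1)=1974
\]
members.

\item \emph{$\w{+-+-+}$ is forbidden, while $\w{+---+}$ and at least one of $\w{+-+--}$, $\w{--+-+}$ are allowed.} Up to reversal, $\w{+-+--}$ is allowed. Then $\F_+$ is sparse of type~A$'$, and Lemma~\ref{lem:lift} applies. This group has $3\cdot2^9=1536$ members.

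\item \emph{$\w{+-+-+}$ and $\w{+---+}$ are forbidden, while at least one of $\w{+----}$, $\w{+-+--}$ and at least one of $\w{----+}$, $\w{--+-+}$ are allowed.} These two allowed words show that $\{0,4\}$ is critical, and Lemma~\ref{lem:high} applies. This group has $9\cdot2^7=1152$ members.
\end{enumerate}
In total these are 4662 families. A sparse family that stays sparse when the signs are exchanged consists of alternating words, and in rank~4 it equals its reversal. So an isomorphism class contains at most two sparse families, and we obtain at least 2331 classes. This completes the proof of Theorem~\ref{thm:high}.

\section{Conclusion}

For sparse families of rank~3 or of rank at least~5, completion is in P when the allowed words are closed under union, and NP-complete otherwise. In rank~4 we have proved the same statement when $\w{+-+-+}$ is allowed, but only in part when it is forbidden. It is natural to ask whether closure under union decides the remaining cases too. Families that are not sparse seem to need another idea, since the tuples between the gadgets can then no longer simply be made positive.

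{\small
\begin{thebibliography}{BFHP26}

\bibitem[BFHP26]{BFHP}
A.~Barsukov, R.~Feller, M.~Hadek, and D.~Perinti.
Cut-homotopies and the complexity of edge-coloring problems.
arXiv:2607.09631, 2026.

\bibitem[BG23]{BG}
M.~Bodirsky and S.~Guzm\'an-Pro.
Forbidden tournaments and the orientation completion problem.
arXiv:2309.08327, 2023.

\bibitem[BSS24]{BSS}
H.~Bergold, M.~Scheucher, and F.~Schr\"oder.
Finding hardness reductions automatically using SAT solvers.
arXiv:2402.06397, 2024.

\bibitem[Kar72]{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Knu92]{Knuth}
D.~E. Knuth.
\emph{Axioms and Hulls}. LNCS 606, Springer, 1992.

\bibitem[PSZ06]{PSZ}
S.~Porschen, E.~Speckenmeyer, and X.~Zhao.
Linear CNF formulas and satisfiability.
Working paper zaik2006-520, Universit\"at zu K\"oln, 2006.

\bibitem[Sch78]{Schaefer}
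T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proc.\ 10th ACM Symposium on Theory of Computing}, pages 216--226, 1978.

\bibitem[Tov84]{Tovey}
C.~A. Tovey.
A simplified NP-complete satisfiability problem.
\emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.

\end{thebibliography}
}

\end{document}
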